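# In Exact Arithmetic, Reliably Estimating the Backward Error in LSQR Is as Hard as Solving Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal backward error $\mu$ is the natural quantity on which to stop an iterative least squares (LS) solver, but its cheap estimates are guaranteed only to within a factor proportional to the condition number $\kappa$. We show what it costs to do better. In exact real arithmetic, any randomized algorithm that estimates $\mu$ for an LSQR iterate to within a factor $o(\kappa)$, at a worst-case cost bounded independently of $\kappa$, can be converted into a randomized solver for linear systems. Given any bound on the condition number of the system, the solver attains any prescribed accuracy at a constant multiple of the cost of reading the data and running the estimate once. The conversion preserves sparsity, needs only a yes/no stopping test, and has a converse. It makes use of extremely ill-conditioned LS problems. For algorithms that access the $m\times n$ matrix only through matrix-vector products, we also prove a bound that needs no extreme conditioning. If $m\ge2n$, $\Gamma\ge2$, and $\min\{n-k,\kappa/\Gamma\}$ exceeds an absolute constant, then estimating $\mu$ within a factor $\Gamma$ at step $k$ takes $\Theta(\min\{n-k,\kappa/\Gamma\})$ further products in the worst case. The delayed estimate of Jiránek and Titley-Peloquin attains this order.

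**Keywords** linear least squares, LSQR, stopping criteria, backward error, algebraic complexity, automatic differentiation.

**Mathematics Subject Classification (2020)** 65F10, 65F20, 65Y20, 68Q17.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, let $b\in\mathbb R^m$, and consider the linear least squares (LS) problem

$$\min_x\|b-Ax\|_2. \tag{1}$$

An iterative method for (1) should stop once its iterate solves a nearby problem, that is, once the minimal backward error $\mu$ is below a tolerance. For a linear system, the corresponding backward error costs one matrix-vector product [24]. For (1), the formula of Waldén, Karlson, and Sun [28] involves the smallest singular value of a matrix larger than $A$.

Many substitutes have been proposed. The Karlson–Waldén estimate [21] is always accurate [13], but evaluating it is a regularized LS problem. Its sketched version [11] requires a factorization. The simple upper bounds can all be too large by a factor that depends on the condition number [14]. Jiránek and Titley-Peloquin [19] estimate $\mu$ cheaply at step $k$ of LSQR from $d$ further steps, and leave open how the delay $d$ should be chosen; see also [17, 23]. Hallman [16] recently asked for accurate upper bounds on $\mu$, or for an explanation of why they are difficult to find.

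In this paper we determine the worst-case cost of an estimate whose accuracy is guaranteed. In Section 2 we recall what we need about LSQR and $\mu$. In Section 3 we define a $(\kappa,\Gamma)$-test, a stopping criterion that is reliable to within a factor $\Gamma$ whenever $\kappa_2(A)\le\kappa$.

Section 4 contains the main result, Theorem 4.2. Given a nonsingular system $Cz=c$, we border $C^T$ to obtain an LS problem, run the test on it once, and differentiate one of the numbers that the test computes. Suppose that $T$ bounds both the number of real operations of the test and the size of the data, and that

$$\kappa/\Gamma\ \ge\ 2^{\mathcal O(T^3)}\,\kappa_F(C)/\epsilon .$$

Then with probability at least $1/4$ this gives a solution with relative residual at most $\epsilon$, in $\mathcal O(T)$ operations. Nothing is assumed about how the test works. Consequently, among algorithms whose cost is bounded independently of conditioning and accuracy, estimating $\mu$ within any factor between $3/2$ and $o(\kappa)$ is equivalent to solving sparse linear systems (Corollary 4.1).

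The condition numbers in this reduction are enormous. In Section 5 we remove that restriction for tests that use $A$ only through products. For $m\ge2n$ and $\Gamma\ge2$ we show that a delay of order $\min\{n-k,\kappa/\Gamma\}$ makes the estimate of [19] reliable. Once this number exceeds an absolute constant, no randomized method improves on its order in the worst case.

All arithmetic is exact. We write $\|\cdot\|$ for the 2-norm, $e_j$ for the $j$-th unit vector, $P_A\equiv AA^\dagger$, and $\kappa_{2,F}(A)\equiv\|A\|_{2,F}\|A^\dagger\|_{2,F}$. Logarithms are natural, and constants hidden in $\mathcal O(\cdot)$ are absolute. A *pattern* is a matrix size together with a set of positions outside which the entries vanish.

## 2 LSQR and the minimal backward error

LSQR [22] runs the Golub–Kahan recurrences

$$\beta_1u_1=b,\quad \alpha_1v_1=A^Tu_1,\quad \beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j,\quad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j, \tag{2}$$

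in which the positive scalars normalize the vectors. The vectors $v_1,\dots,v_k$ span $\mathcal K_k\equiv\mathcal K_k(A^TA,A^Tb)$, and the iterate $x_k$ minimizes $\|b-Ax\|$ over this subspace. Put $r_k\equiv b-Ax_k$. We assume that $k\ge1$ and that LSQR has not terminated, so that $A^Tr_k\neq0$. By the *LSQR data* at step $k$ we mean $x_k$, $r_k$, $A^Tr_k$, and $\alpha_j,\beta_j,u_j,v_j$ for $j\le k+1$.

Fix a weight $\theta\in(0,\infty]$. The minimal backward error is

$$\mu(x_k,\theta)\equiv\min\big\{\|[\Delta A,\theta\Delta b]\|_F:\ (A+\Delta A)^T[b+\Delta b-(A+\Delta A)x_k]=0\big\},$$

where $\theta=\infty$ means that $b$ is not perturbed. The Karlson–Waldén estimate is

$$\nu(x_k,\theta)\equiv\frac{\omega_k}{\|r_k\|}\big\|(A^TA+\omega_k^2I)^{-1/2}A^Tr_k\big\|,\qquad \omega_k\equiv\frac{\|r_k\|}{(\theta^{-2}+\|x_k\|^2)^{1/2}}. \tag{3}$$

Its accuracy was established by Gratton, Jiránek, and Titley-Peloquin [13].

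**Lemma 2.1.** *We have $\nu(x_k,\theta)\le\mu(x_k,\theta)\le\sqrt2\,\nu(x_k,\theta)$.*

Replacing $A^TA$ in (3) by its extreme eigenvalues gives the bounds of [19, §5.2], whose ratio is at most $\kappa_2(A)$. The question is what it costs to improve substantially on this ratio.

## 3 Reliable stopping tests

### 3.1 Tests, solvers, and their cost

**Definition 3.1.** Let $\kappa,\Gamma\ge1$. A *$(\kappa,\Gamma)$-test* for step $k$ receives a problem (1) with $\kappa_2(A)\le\kappa$, its LSQR data at step $k$, and a tolerance $\tau>0$. It must accept with probability at least $2/3$ if $\mu(x_k,\theta)\le\tau$, and reject with probability at least $2/3$ if $\mu(x_k,\theta)>\Gamma\tau$.

An estimate $\eta$ satisfying $\mu\le\eta\le\Gamma\mu$ with probability at least $2/3$ gives such a test: accept when $\eta\le\Gamma\tau$. Lower bounds for tests therefore apply to estimates, including estimates designed for arbitrary approximate solutions.

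They also apply to the acceptable solutions of Chang, Paige, and Titley-Peloquin [5]. These are the exact solutions of problems with $\|\Delta A\|_F\le\alpha\|A\|_F$ and $\|\Delta b\|\le\beta\|b\|$. With $\tau=\alpha\|A\|_F$ and $\theta=\tau/(\beta\|b\|)$, the condition $\mu\le\tau$ implies acceptability, and acceptability implies $\mu\le\sqrt2\tau$.

We measure cost in the model of algebraic computation trees [2]. A *program* is a finite tree. Each step produces one real number, called a *value*, by reading an input, loading a real constant, or applying one of $+,-,\times,\div,\sqrt{\ }$ to earlier values. The program may then branch on the sign of that value. A leaf carries a verdict or names the values to be returned. The *cost* is the depth of the tree.

A randomized program may also read random numbers, whose distribution does not depend on the input. On an admissible input a program must never divide by zero or take the square root of a negative number. It may be tailored to the pattern of the matrix and to parameters such as $k,\theta,\kappa,\Gamma$.

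**Definition 3.2.** Let $K\ge1$ and $0<\epsilon<1$. A *$(K,\epsilon)$-solver* receives a nonsingular matrix $C$ with $\kappa_F(C)\le K$ and a vector $c\ne0$. It either reports failure or returns $z$ with $\|c-Cz\|\le\epsilon\|c\|$, and it does the latter with probability at least $1/4$.

Since failure is reported, at most four runs are needed on average.

### 3.2 A family of LS problems

Both of our lower bounds use problems in which the first $k$ steps of LSQR reveal nothing about a trailing block. Let $\kappa\ge8$ and $t\equiv4/\kappa\le1/2$. Let $B\in\mathbb R^{(k+1)\times k}$ be lower bidiagonal, with diagonal entries $1$ and subdiagonal entries $t$. For a square matrix $S$ define

$$A(S)\equiv\begin{bmatrix}B&t\,e_{k+1}e_1^T\\0&S\\0&tI\end{bmatrix},\qquad b\equiv e_1,\qquad \psi(S)\equiv\big(e_1^T(S^TS+t^2I)^{-1}e_1\big)^{1/2}. \tag{4}$$

**Lemma 3.1.** *The LSQR data at step $k$ for the problem (4) do not depend on $S$. Neither does the number $\zeta\equiv\omega_k\|A^Tr_k\|/\|r_k\|$, which is positive. If $\|S\|\le3$, then $\kappa_2(A(S))\le\kappa$ and*

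$$\tfrac12\,\zeta\,\psi(S)\le\mu(x_k,\theta)\le\sqrt2\,\zeta\,\psi(S). \tag{5}$$

*The same bounds hold for $\|P_Ar_k\|$, with $\|A^Tr_k\|$ in place of $\zeta$.*

*Proof.* The recurrences (2) give $u_j=e_j$ and $v_j=e_j$ for $j\le k+1$. The scalars are $\beta_1=1$, the entries of $B$, and $\alpha_{k+1}=t$. Thus $x_k$ consists of $B^\dagger e_1$ followed by zeros.

The null space of $B^T$ is spanned by the vector $q$ with entries $q_i=(-t)^{k+1-i}$. Hence $r_k$ consists of $q_1q/\|q\|^2$ followed by zeros. It follows that $\|r_k\|\le t$ and that $A^Tr_k$ is a nonzero multiple of $e_{k+1}$, independent of $S$. The first entry of $x_k$ is $1-\|r_k\|^2\ge3/4$, so $\omega_k\le4t/3$.

Put $H\equiv S^TS+t^2I$. The leading $k\times k$ block of $B$ has smallest singular value at least $1-t\ge t$. Discarding row $k+1$ of $A$ therefore gives

$$A^TA\succeq\operatorname{diag}(t^2I,H)\succeq t^2I. \tag{6}$$

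If $\|S\|\le3$, then $\|A\|\le(9+t^2)^{1/2}+t<4$, and so $\kappa_2(A)\le\kappa$.

Let $0\le\omega\le4t/3$. For $y=[0,v^T]^T$ we have

$$\|Ay\|^2+\omega^2\|y\|^2=t^2(e_1^Tv)^2+v^THv+\omega^2\|v\|^2\le4\,v^THv .$$

Recall that $g^TM^{-1}g=\max_{y\ne0}(g^Ty)^2/y^TMy$ for positive definite $M$. Together with (6), this yields

$$\tfrac14\psi(S)^2\le e_{k+1}^T(A^TA+\omega^2I)^{-1}e_{k+1}\le\psi(S)^2 .$$

Taking $\omega=\omega_k$ and using Lemma 2.1 proves (5). Taking $\omega=0$ proves the statement about $\|P_Ar_k\|$. □

We will bound $\psi$ by

$$\psi(S)\ge\frac{|e_1^Tv|}{t\|v\|}\ \ \text{if }Sv=0,\ v\neq0,\qquad\quad \psi(S)\le\|S^{-T}e_1\|\ \ \text{if }S\text{ is nonsingular}. \tag{7}$$

Our lower bounds use $\mu$ only through (5). Theorems 4.2 and 5.2 therefore hold equally for tests of $\|P_Ar_k\|$, the other quantity studied in [19].

## 4 Solving linear systems with a stopping test

By (5) and (7), a test can recognize that $S$ is singular. Its answer is a single bit, however, and we want a whole solution vector for the price of one run.

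The closest earlier result is that of Demmel, Diament, and Malajovich [8]. In bit and rational models, they reduce testing whether a matrix product is zero to estimating the norm of an inverse. Bürgisser [4] bounds the approximative complexity of a polynomial by the cost of testing its values, with an overhead polynomial in the degree. We use the theorem of Baur and Strassen [1] that a gradient costs a constant multiple of a function evaluation. Differentiating a program to solve a transposed system is also a known device; see Kaltofen and Pan [20].

The difficulty here is that a test need not compute any prescribed function that we could differentiate. We show that a program which distinguishes two very close parallel hyperplanes must compute some value whose gradient is almost normal to them, and that this value can be identified cheaply.

### 4.1 Logarithmic derivatives of computed values

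We need an upper and a lower bound on logarithmic derivatives. Call a holomorphic function *$D$-valent* if it takes no value more than $D$ times, counted with multiplicity.

**Lemma 4.1.** *Let $f$ be holomorphic and zero-free in the disc $|\xi-\xi_0|<\rho$, and either constant or $D$-valent. Then $|f'(\xi_0)/f(\xi_0)|\le2^8D/\rho$.*

*Proof.* Write $f=e^g$ and assume that $g'(\xi_0)\neq0$. By Bloch's theorem [6, Ch. XII, §1], for every $\rho'<\rho$ the image of $g$ contains a disc of radius $\rho'|g'(\xi_0)|/72$. A disc of radius greater than $\pi D$ contains $D+1$ points that are congruent modulo $2\pi\mathrm i$, which would contradict $D$-valence. Hence $|g'(\xi_0)|\le72\pi D/\rho$. □

The next lemma follows the idea of Wiman–Valiron theory [18], that on most scales an analytic function behaves like a power. The *logarithmic measure* of a set $E\subset(0,\infty)$ is $\int_E ds/s$.

**Lemma 4.2.** *Let $T\ge12$ and $D=2^T$. Let $f$ be holomorphic and $D$-valent in $|s|<\rho$, with a zero of modulus $\rho'<\rho$. Then*

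$$|sf'(s)/f(s)|\ge1/4$$

*for all real $s\in(\rho',\rho)$ outside a set of logarithmic measure at most $30T^2$.*

*Proof.* We may take $\rho=1$. Let $z_1,\dots,z_L$ be the zeros of $f$, repeated according to multiplicity and ordered by increasing modulus, so that $1\le L\le D$. The function

$$g(s)\equiv\frac{f'(s)}{f(s)}-\sum_{i=1}^L\frac1{s-z_i}$$

is holomorphic in the unit disc. Some radius in $[1/4,1/2]$ differs from every $|z_i|$ by at least $1/(16D)$. On the circle of that radius, Lemma 4.1 gives $|f'/f|\le2^{12}D^2$, and hence $|g|\le2^{13}D^2$. By the maximum principle,

$$|s\,g(s)|\le1/8\qquad\text{for }0<s\le2^{-16}D^{-2}. \tag{8}$$

Take $s>\rho'$ in this range with $f(s)\neq0$, and let $l\ge1$ be the number of zeros with $|z_i|\le s$. Put $\Lambda\equiv8(1+\log D)$, and suppose that

$$|z_i|/s\ge(i/l)^\Lambda\qquad\text{for all }i>l. \tag{9}$$

For $i\le l$ we have $\operatorname{Re}\,[s/(s-z_i)]\ge1/2$. For the other zeros, Bernoulli's inequality gives

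$$\sum_{i>l}\frac{s}{|s-z_i|}\le\sum_{i>l}\frac1{(i/l)^\Lambda-1}\le\sum_{i>l}\frac{l}{\Lambda(i-l)}\le\frac l8 .$$

Therefore $\operatorname{Re}\,[sf'(s)/f(s)]\ge l/2-l/8-1/8\ge1/4$.

It remains to bound the set where (9) fails. Let $\mathfrak m$ be the measure on $\mathbb R$ that places mass $\log(i/(i-1))$ at $\log|z_i|$ for each $i\ge2$ with $z_i\ne0$. Its total mass is at most $\log D$. If (9) fails for the index $i$, then $y\equiv\log s$ and $\delta\equiv\log|z_i|-y>0$ satisfy

$$\mathfrak m\big((y,y+\delta]\big)\ge\log(i/l)>\delta/\Lambda .$$

So the centered Hardy–Littlewood maximal function of $\mathfrak m$ exceeds $1/(2\Lambda)$ at $y$. The set where this function exceeds $\lambda$ has length at most $3\,\mathfrak m(\mathbb R)/\lambda$ [25, Theorem 7.4]. Including the interval omitted in (8), the exceptional set has logarithmic measure at most

$$6\Lambda\log D+\log(2^{16}D^2)\le30T^2. \qquad\square$$

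To apply these lemmas we bound the valence of computed values, encoding steps by quadratic equations as in [2]. Consider a fixed sequence of $j$ steps whose inputs are affine functions of one parameter $\xi$. Step $i$ corresponds to one of the equations

$$y_i=\gamma_0+\gamma_1\xi,\qquad y_i=y_a\pm y_{a'},\qquad y_i=y_ay_{a'},\qquad y_iy_{a'}=y_a,\qquad y_i^2=y_a, \tag{10}$$

with $a,a'<i$. A *holomorphic run* on a complex disc is a tuple $(f_1,\dots,f_j)$ of holomorphic functions of $\xi$ that satisfies these equations, and in which every divisor and every result of a square root step is zero-free.

**Lemma 4.3.** *Fix such a sequence of $j$ steps.*

*(a) In any holomorphic run, $f_j$ is constant or $2^j$-valent.*

*(b) There is a set of at most $2^j$ complex numbers that contains the zeros of $f_j$ for every holomorphic run, on any disc, with $f_j\not\equiv0$.*

*Proof.* Along a holomorphic run, the Jacobian of (10) with respect to $y_1,\dots,y_j$ is triangular with nonzero diagonal. Near any point of the graph of the run, the solution set of (10) in $\mathbb C^{j+1}$ therefore coincides with that graph.

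Let $\eta\in\mathbb C$. If $f_j\not\equiv\eta$, each root of $f_j(\xi)=\eta$ gives an isolated solution of (10) together with $y_j=\eta$. By Bézout's inequality [12, §12.3], the number of isolated solutions of a polynomial system is at most the product of the degrees, here at most $2^j$.

Taking $\eta=0$ proves (b). The same count proves (a), because a slight change of $\eta$ splits multiple roots into distinct ones. □

### 4.2 Programs that distinguish two close hyperplanes

Let $T\ge\max\{\ell,12\}$ be an integer. Consider a deterministic accept/reject program of cost at most $T$ whose inputs are affine functions of

$$(w,s)\in\Omega\equiv[0,1/\ell]^\ell\times[0,1],$$

and assume that it performs no illegal operation anywhere on $\Omega$. By loading constants we may assume that every run has exactly $T$ values, $f_1(w,s),\dots,f_T(w,s)$. The *trace* of a run is the vector of the signs of these values. It determines the steps executed and the verdict, and there are at most $3^T$ traces.

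Call an interior point of $\Omega$ *regular* if the trace is constant near it. Near a regular point, each value either vanishes identically or is nonzero and real analytic.

Almost every point is regular. Indeed, if the first $j-1$ signs are constant on a connected open set, then $f_j$ is real analytic there. It therefore vanishes either identically or only on a relatively closed null set, and the claim follows by induction on $j$.

Given $0<\epsilon<1$, put

$$R\equiv2^{-7T}\epsilon,\qquad J\equiv3000\,T^3,\qquad h\equiv2^{-J}R. \tag{11}$$

We draw a point $(w,s)$ by the independent choices

$$w\text{ uniform in }[0,1/\ell]^\ell,\qquad s=2^{-i}\lambda R,\quad i\text{ uniform in }\{0,\dots,J-1\},\quad\lambda\text{ uniform in }[\tfrac12,1]. \tag{12}$$

Then $h\le s\le R$, and $\log s$ has density at most $2/J$.

**Theorem 4.1.** *Let $\pi_0$ be the probability that the verdicts at $(w,0)$ and $(w,h)$ differ. With probability at least $\pi_0-0.03$, the point $(w,s)$ is regular, some value is nonzero there, and every nonzero value $f$ that maximizes $|\partial_sf/f|$ at $(w,s)$ satisfies*

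$$\partial_sf\ne0,\qquad\|\nabla_wf\|\le\epsilon\,|\partial_sf|. \tag{13}$$

*Proof.* We show that all values vary slowly along the hyperplanes and that some value varies quickly across them.

*Derivatives along the hyperplanes.* Fix $s$ and all coordinates of $w$ except $\xi=w_i$. For each trace, take its sequence of steps and replace every step of sign zero by loading the constant $0$. Apply Lemma 4.3(b) to every initial segment of every such sequence, and let $Z$ be the union of the resulting sets. Then $Z$ does not depend on $w_i$, and $|Z|\le3^T2^{T+1}$.

Suppose that $(w,s)$ is regular and that the open complex disc of radius $2^{-4T}$ about $w_i$ misses $Z$. We claim that the values at $(w,s)$ extend to a holomorphic run on this disc, in which every nonzero value is zero-free.

Assume this for the first $j-1$ values. If the $j$-th value is zero, its step has been replaced by a constant. Otherwise its divisor or radicand, if it has one, is a nonzero earlier value and hence zero-free. So $f_j$ extends holomorphically to the disc. Its zeros lie in $Z$, so it has none there. This proves the claim.

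Lemmas 4.1 and 4.3(a) now give $|\partial f_j/\partial w_i|\le2^{8+5T}|f_j|$ for all $j$. The disc meets $Z$ with probability at most $2\ell\,2^{-4T}|Z|\le4T(3/8)^T$. There are $\ell\le T$ coordinates, and $4T^2(3/8)^T<0.01$ for $T\ge12$. Thus, with probability at least $0.99$,

$$\|\nabla_wf_j\|\le\sqrt T\,2^{8+5T}|f_j|\le2^{6T}|f_j|\qquad\text{for all }j. \tag{14}$$

*Derivatives across the hyperplanes.* Fix a $w$ for which the two verdicts differ, and let $\xi=s$. We construct radii $1=\rho_0\ge\rho_1\ge\cdots$, stopping as soon as one of them is at most $h$. Each $\rho_j>h$ will have the following two properties.

- The first $j$ signs are constant for $0\le s<\rho_j$.
- The first $j$ values extend holomorphically to $|s|<\rho_j$, and each is zero-free or identically zero there.

Suppose that $\rho_{j-1}>h$ has been constructed. Step $j$ is the same for all $s\in[0,\rho_{j-1})$. A divisor in this step is zero-free, because the step is legal. A radicand is zero-free or identically zero. Hence $f_j$ extends holomorphically to $|s|<\rho_{j-1}$.

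If $f_j$ is zero-free or identically zero there, set $\rho_j\equiv\rho_{j-1}$. Otherwise let $\rho_j\ge0$ be the least modulus of a zero of $f_j$. In the latter case step $j$ is not a square root. After the identically zero steps are replaced by constants, $(f_1,\dots,f_j)$ is then a holomorphic run on $|s|<\rho_{j-1}$, and $f_j$ is $2^T$-valent by Lemma 4.3(a).

Some $\rho_j$ with $j\le T$ is at most $h$, since otherwise the traces at $s=0$ and $s=h$ would agree. So the at most $T$ nonempty intervals $(\rho_j,\rho_{j-1})$ cover $(h,1)$, apart from finitely many points. On each of them apply Lemma 4.2 to $f_j$. Outside a set of $s$ of logarithmic measure at most $30T^3$, and hence of probability at most $60T^3/J=0.02$, some nonzero value satisfies

$$|\partial_sf_j|\ge\frac{|f_j|}{4s}\ge\frac{|f_j|}{4R}. \tag{15}$$

*Conclusion.* With probability at least $\pi_0-0.03$, the point is regular and both (14) and (15) hold. A maximizing value $f$ then also satisfies (15), so $\partial_sf\neq0$ and

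$$\|\nabla_wf\|\le2^{6T}\cdot4R\,|\partial_sf|\le\epsilon\,|\partial_sf|. \qquad\square$$

### 4.3 The reduction

Let $C\in\mathbb R^{\ell\times\ell}$ be nonsingular and let $0\neq c\in\mathbb R^\ell$. For $(w,s)\in\Omega$ define

$$S(w,s)\equiv\begin{bmatrix}a_0&c^T\\a&C^T\end{bmatrix},\qquad a_0\equiv c^Tw+s,\qquad a\equiv C^Tw. \tag{16}$$

The first columns that make this matrix singular form the hyperplane $a_0=a^TC^{-1}c$. We can generate points on it without solving anything, yet its normal contains the solution of $Cz=c$.

If $C$ has a pattern $\mathcal P$ with $N$ positions, then $A(S(w,s))$ has a pattern with $N+3\ell+2k+3$ positions, which we denote by $\mathcal P^+$.

**Algorithm 1** Solving $Cz=c$ with a stopping test

1. Scale the system so that $\|C\|_F=\|c\|=1$.
2. Draw $(w,s)$ as in (12) and form $S=S(w,s)$.
3. Run the test once on $A(S)$, $b=e_1$, and $\tau=2\zeta K/h$. Record its values and ignore its verdict. In steps 4 and 5, treat all zero values as constants.
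4. Differentiate all recorded values with respect to $a_0$ in one forward sweep. Among the nonzero values, choose $f$ maximizing $|(\partial f/\partial a_0)/f|$.
5. Compute $g_0=\partial f/\partial a_0$ and $g=\nabla_af$ in one reverse sweep.
6. If $f$ exists, $g_0\ne0$, and $z=-g/g_0$ satisfies $\|c-Cz\|\le\epsilon$, undo the scaling and return $z$. Otherwise report failure.

**Theorem 4.2.** *Let $k\ge1$, $\theta\in(0,\infty]$, $K\ge1$, and $0<\epsilon<1$. Let $\mathcal P$ be an $\ell\times\ell$ pattern with $N\ge\ell$ positions, and let $T\ge\max\{N,k,12\}$ be an integer. Suppose that there is a $(\kappa,\Gamma)$-test for step $k$ and the pattern $\mathcal P^+$, of cost at most $T$, with*

$$\kappa/\Gamma\ge2^{3001\,T^3}K/\epsilon. \tag{17}$$

*Then Algorithm 1 is a $(K,\epsilon)$-solver for the pattern $\mathcal P$, of cost $\mathcal O(T)$.*

*Proof.* After scaling, $\hat z\equiv C^{-1}c$ satisfies $\|\hat z\|\le K$. On $\Omega$ we have $\|w\|\le1$ and $\|S(w,s)\|_F^2\le7$. By Lemma 3.1, every point of $\Omega$ gives an admissible input for the test. Moreover, the only inputs that depend on $(w,s)$ are $a_0$ and $a$, and they are affine in $(w,s)$.

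From (16),

$$S(w,s)\begin{bmatrix}1\\-w\end{bmatrix}=s\,e_1,\qquad S(w,s)^T\begin{bmatrix}1\\-\hat z\end{bmatrix}=s\,e_1 .$$

Thus (7) gives $\psi(S(w,h))\le\sqrt2K/h$ and $\psi(S(w,0))\ge1/(\sqrt2\,t)$. By (5),

$$\mu(x_k,\theta)\le\frac{2\zeta K}{h}=\tau\quad\text{at }s=h,\qquad\quad\mu(x_k,\theta)\ge\frac{\zeta\kappa}{8\sqrt2}>\Gamma\tau\quad\text{at }s=0.$$

The last inequality says that $\kappa/\Gamma>16\sqrt2\,K/h$, which follows from (11) and (17).

For each $w$, the test therefore accepts at $(w,h)$ with probability at least $2/3$ and rejects at $(w,0)$ with probability at least $2/3$. If both runs use the same random numbers, the verdicts differ with probability at least $1/3$. Apply Theorem 4.1 for each outcome of these random numbers and average. With probability at least $1/3-0.03>1/4$, the point $(w,s)$ is regular and (13) holds.

The map $(w,s)\mapsto(a,a_0)$ is a linear bijection, so at a regular point the sweeps in steps 4 and 5 compute true derivatives. By the chain rule, $\partial_s=\partial/\partial a_0$, so step 4 selects a maximizing value as in Theorem 4.1. For this value,

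$$\partial_sf=g_0,\qquad\nabla_wf=g_0\,c+Cg=g_0\,(c-Cz).$$

Hence (13) states precisely that $g_0\ne0$ and $\|c-Cz\|\le\epsilon$. Step 6 ensures that no inaccurate vector is ever returned.

Steps 1, 2, and 6 cost $\mathcal O(N+\log T)$. The LSQR data and $\zeta$ are given explicitly in the proof of Lemma 3.1 and cost $\mathcal O(k)$. Steps 3–5 cost $\mathcal O(T)$, since each sweep uses a bounded number of operations per recorded step [1]. □

The parameters $K$ and $\epsilon$ determine which test is called, but they do not otherwise enter the cost. If $\Gamma=o(\kappa)$ and $T$ does not depend on $\kappa$, then (17) can be met for every $K$ and $\epsilon$. For example, a constant-factor estimate of $\mu$ with cost linear in the size of the sparse data would solve every sparse nonsingular system, to any accuracy, in a linear number of operations.

To state the resulting equivalence, fix $k$, $\theta$, and a function $\Gamma(\kappa)$.

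- Let $\mathrm{Test}(N)$ be the least $T$ such that a $(\kappa,\Gamma(\kappa))$-test of cost at most $T$ exists for every $\kappa$ and every pattern with at most $N$ rows and $N$ positions.
- Let $\mathrm{Solve}(N)$ be the least $T$ such that a $(K,\epsilon)$-solver of cost at most $T$ exists for every $K$, every $\epsilon$, and every square pattern with at most $N$ positions.

**Corollary 4.1.** *Suppose that $\Gamma(\kappa)\ge3/2$ and that $\Gamma(\kappa)/\kappa\to0$ as $\kappa\to\infty$. Then for $N\ge k$,*

$$\mathrm{Solve}(N)=\mathcal O\big(N+\mathrm{Test}(9N)\big),\qquad\mathrm{Test}(N)=\mathcal O\big(N+\mathrm{Solve}(4N)\big).$$

*Proof.* The pattern $\mathcal P^+$ has at most $4N+2k+3\le9N$ rows and positions. Take $T=\max\{\mathrm{Test}(9N),N,12\}$ and choose $\kappa$ so large that (17) holds. Theorem 4.2 gives the first bound.

For the second, divide $A$ and $\omega_k$ by $(\|A\|_F^2+\omega_k^2)^{1/2}$ to obtain $\hat A$ and $\hat\omega$. The eigenvalues of $M\equiv\hat A^T\hat A+\hat\omega^2I$ lie in $[1/(n\kappa^2),1]$. With $g\equiv A^Tr_k$, the system

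$$\begin{bmatrix}-I&\hat A\\\hat A^T&\hat\omega^2I\end{bmatrix}\begin{bmatrix}z_1\\z_2\end{bmatrix}=\begin{bmatrix}0\\g\end{bmatrix} \tag{18}$$

has at most $4N$ positions, and its solution has $z_2=M^{-1}g$. The condition number of its matrix and the norm of the inverse are both bounded by a number $K$ that depends only on $m$, $n$, and $\kappa$.

Run a $(K,1/(100K))$-solver four times. With probability at least $1-(3/4)^4>2/3$ we obtain $\tilde z_2$ with

$$|g^T\tilde z_2-g^TM^{-1}g|\le\|g\|^2/100\le g^TM^{-1}g/100 .$$

This gives a number $\tilde\nu^2$ within one percent of $\nu(x_k,\theta)^2$. By Lemma 2.1, $\eta\equiv(2/0.99)^{1/2}\tilde\nu$ satisfies $\mu\le\eta\le\frac32\mu$. □

With $\hat\omega=0$ and $g=A^Tb$, the system (18) yields the solution of (1) up to a known scalar. In the same sense, then, a reliable test of even the first LSQR iterate is as hard as solving the LS problem itself.

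## 5 Choosing the delay

We now consider *matrix-free* tests. They receive $b$, $\tau$, and the LSQR data, and otherwise access $A$ only through products with $A$ and $A^T$. The vectors may be chosen adaptively and at random. We count only products, in the worst case.

### 5.1 A sufficient delay

Jiránek and Titley-Peloquin [19, §5.2] evaluate the Karlson–Waldén estimate on the bidiagonal problem available at step $k+d$. Their estimate can be written as

$$\underline\nu_d(x_k,\theta)=\frac{\omega_k}{\|r_k\|}\ \max_{0\ne v\in\mathcal K_{k+d}}\frac{|v^TA^Tr_k|}{(\|Av\|^2+\omega_k^2\|v\|^2)^{1/2}}.$$

It costs $d$ more steps of LSQR and $\mathcal O(k+d)$ further operations. The classical Chebyshev bound shows how accurate it is.

**Theorem 5.1.** *If $\kappa_2(A)\le\kappa$ and $d\ge1$, then*

$$\underline\nu_d(x_k,\theta)\le\mu(x_k,\theta)\le\sqrt2\,\coth(2d/\kappa)\,\underline\nu_d(x_k,\theta). \tag{19}$$

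*For $\Gamma\ge2$ and $d=\min\{n-k,\lceil3\kappa/\Gamma\rceil\}$, accepting when $\underline\nu_d(x_k,\theta)\le\tau$ is a deterministic $(\kappa,\Gamma)$-test that uses at most $2d$ products.*

*Proof.* Let $M\equiv A^TA+\omega_k^2I$, $g\equiv A^Tr_k$, and $y\equiv M^{-1}g$. Then

$$\frac{\underline\nu_d^2}{\nu^2}=1-\min_{v\in\mathcal K_{k+d}}\frac{\|y-v\|_M^2}{\|y\|_M^2}.$$

Since $g\in\mathcal K_{k+1}$, the space $\mathcal K_{k+d}$ contains $\mathcal K_d(M,g)$. Also $\kappa_2(M)\le\kappa^2$. The minimum is zero if $\kappa=1$. Otherwise the Chebyshev bound for conjugate gradients [15, §3.1] shows that it is at most

$$\cosh^{-2}\Big(d\log\frac{\kappa+1}{\kappa-1}\Big)\le\cosh^{-2}(2d/\kappa).$$

Thus $\tanh(2d/\kappa)\,\nu\le\underline\nu_d\le\nu$, and Lemma 2.1 gives (19).

If $d\ge3\kappa/\Gamma$, the inequality $\coth x\le1+1/x$ bounds the factor in (19) by $\sqrt2(1+\Gamma/6)\le\Gamma$. If $d=n-k$, then $\mathcal K_{k+d}$ is invariant under $M$, so $\underline\nu_d=\nu$. □

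For any fixed $\delta>0$, the factor $\Gamma=\max\{2,\delta\kappa\}$ is therefore available from a bounded number of LSQR steps. This is the regime that Corollary 4.1 leaves out.

### 5.2 A matching lower bound

We use the hidden random matrix method. It was applied to linear regression in [3], and to solving linear systems with two-sided products in [10]. See also [9] for the matrix-vector complexity of linear systems and [27] for rank testing. Our recursion is related to the bidiagonal reduction of a Gaussian matrix [26].

Let $G$ be a $p\times p$ matrix of independent standard normal entries, and let $v$ be an independent uniformly distributed unit vector. Denote by $\mathcal G_p^0$ the distribution of $G$, and by $\mathcal G_p^1$ that of the singular matrix $G(I-vv^T)$. We write $\chi_j$ for the distribution of the norm of a standard normal vector in $\mathbb R^j$.

**Lemma 5.1.** *Suppose that an algorithm makes at most $q\le p-2$ products with $X$ or $X^T$. Its acceptance probabilities for $X\sim\mathcal G_p^0$ and for $X\sim\mathcal G_p^1$ differ by at most $\frac12\big(q/(p-q-1)\big)^{1/2}$.*

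*Proof.* We first show by induction on $q$ that the verdict for $X\sim\mathcal G_p^i$ can be simulated from independent samples of $\chi_{p-i},\dots,\chi_{p-q+1-i}$, by a randomized procedure that does not depend on $i$. This is trivial for $q=0$.

Both distributions are invariant under left and right orthogonal transformations, and hence, by the singular value decomposition, under transposition. We may thus assume that the first product reveals the first row of $X$. Write this row as $\varrho\,u^T$ with $\|u\|=1$, and let $Q$ be an orthogonal matrix, depending only on $u$, whose first column is $u$. Then

$$XQ=\begin{bmatrix}\varrho&0\\y&X'\end{bmatrix}.$$

We claim that $\varrho,u,y,X'$ are independent, with $\varrho\sim\chi_{p-i}$, $u$ uniform, $y$ standard normal, and $X'\sim\mathcal G_{p-1}^i$.

For $i=0$ this is the orthogonal invariance of the normal distribution. For $i=1$, given $v$, the first row is standard normal in $v^\perp$. So $\varrho\sim\chi_{p-1}$ is independent of $(u,v)$, which is a uniformly distributed orthonormal pair. Hence $Q^Tv=[0,v'^T]^T$, with $v'$ uniform and independent of $(\varrho,u)$. If $G_2$ consists of the last $p-1$ rows of $G$, then

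$$[y,X']=(G_2Q)\operatorname{diag}(1,I-v'v'^T),$$

and $G_2Q$ is standard normal and independent of $(\varrho,u,v')$. This proves the claim.

Given $\varrho$, the simulator draws $u$ and $y$ itself. It can then answer each remaining query with one product with $X'$ or $X'^T$, which completes the induction.

It remains to compare the two sequences of samples. The density of $\chi_j$ with respect to $\chi_{j-1}$ is $x/\mathbb E\chi_{j-1}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi_{j-1}\le1$, so the second moment of this density under $\chi_{j-1}$ is at most $(j-1)/(j-2)$. Multiplying over $j=p-q+1,\dots,p$, the joint density ratio $L$ satisfies $\mathbb EL^2\le(p-1)/(p-q-1)$. The total variation distance is therefore

$$\tfrac12\,\mathbb E|L-1|\le\tfrac12(\mathbb EL^2-1)^{1/2}\le\tfrac12\big(q/(p-q-1)\big)^{1/2}.\qquad\square$$

**Theorem 5.2.** *Let $k\ge1$, $\theta\in(0,\infty]$, $\Gamma\ge1$, and $m\ge2n$, and suppose that*

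$$p\equiv\min\big\{n-k,\ \lfloor\kappa/(30000\,\Gamma)\rfloor\big\}\ge12 .$$

*Then every matrix-free $(\kappa,\Gamma)$-test for step $k$ on $m\times n$ problems makes more than $p/5$ products in the worst case, in addition to those that produced the LSQR data.*

*Proof.* Suppose that $q\le p/5$ products suffice. For $X\sim\mathcal G_p^i$ put $S\equiv\operatorname{diag}(X/\sqrt p,\,I_{n-k-p})$. Append zero rows to $A(S)$ and $b$ to reach $m$ rows, which does not affect Lemma 3.1. Run the test with $\tau\equiv50\sqrt{2p}\,\zeta$, cutting it off after $q$ products if the input is inadmissible. The LSQR data and $\tau$ do not depend on $X$, and each product with $A$ or $A^T$ needs one product with $X$ or $X^T$.

In both cases $\|X\|\le\|G\|\le3\sqrt p$, except with probability at most $e^{-p/2}<0.003$ [7, Theorem II.13]. When this bound holds, Lemma 3.1 applies.

Let $i=0$. The number $1/\|X^{-T}e_1\|$ is the distance from the first column of $X$ to the span of the others, so it has the distribution $\chi_1$. It is at least $1/50$, except with probability at most $0.016$. In that case (7) gives $\psi(S)\le50\sqrt p$, and (5) gives $\mu(x_k,\theta)\le\tau$.

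Let $i=1$. The density of $e_1^Tv$ is at most $(p/2\pi)^{1/2}$. So $|e_1^Tv|\ge1/(50\sqrt p)$, except with probability at most $0.016$. In that case (5) and (7) give

$$\mu(x_k,\theta)\ge\frac{\zeta\kappa}{400\sqrt p}>\Gamma\tau,$$

because $\kappa\ge30000\,p\,\Gamma>20000\sqrt2\,p\,\Gamma$.

The test thus accepts with probability at least $0.98\cdot\frac23$ when $i=0$, and rejects with at least that probability when $i=1$. The acceptance probabilities differ by more than $0.3$. Lemma 5.1 bounds their difference by $\frac12(4-5/p)^{-1/2}<0.27$, a contradiction. □

In particular, for fixed $\Gamma$, a condition number of order $n-k$ already forces a number of products of order $n-k$.

## 6 Conclusion

We have determined the worst-case cost, in exact arithmetic, of a guaranteed estimate of the LS backward error. A factor $\max\{2,\delta\kappa\}$, for any fixed $\delta>0$, costs a bounded number of LSQR steps. A factor $o(\kappa)$, at a cost bounded independently of $\kappa$, is as hard to obtain as an arbitrarily accurate solution of a linear system with essentially the same pattern. This holds even if only a yes/no answer about one LSQR iterate is required. Among matrix-free methods, and in the range covered by Theorems 5.1 and 5.2, the delayed estimate of [19] is optimal up to a constant factor.

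These results have limits. Algorithm 1 is a reduction and is not meant for floating-point use. Theorem 4.2 compares two costs and does not by itself give a superlinear operation count for either. It also says nothing about tests that are valid only for condition numbers below the threshold (17). Theorem 5.2 covers such tests when they are matrix-free, and the case of unrestricted access to the entries remains open. Finally, our lower bounds concern the worst case, and they are consistent with the good performance of short delays observed in [19] on particular problems.

## References

[1] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22:317–330, 1983.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. 15th ACM Symposium on Theory of Computing*, pages 80–86, 1983.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Proc. 33rd Conference on Learning Theory*, 2020. arXiv:1911.02212.

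[4] P. Bürgisser. The complexity of factors of multivariate polynomials. *Found. Comput. Math.*, 4:369–396, 2004.

[5] X.-W. Chang, C. C. Paige, and D. Titley-Peloquin. Stopping criteria for the iterative solution of linear least squares problems. *SIAM J. Matrix Anal. Appl.*, 31(2):831–852, 2009.

[6] J. B. Conway. *Functions of One Complex Variable I*. Springer, second edition, 1978.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

[8] J. Demmel, B. Diament, and G. Malajovich. On the complexity of computing error bounds. *Found. Comput. Math.*, 1:101–125, 2001.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545, 2026.

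[11] E. N. Epperly, M. Meier, and Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. *Comm. Pure Appl. Math.*, 79(2):293–339, 2026.

[12] W. Fulton. *Intersection Theory*. Springer, second edition, 1998.

[13] S. Gratton, P. Jiránek, and D. Titley-Peloquin. On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems. *SIAM J. Matrix Anal. Appl.*, 33(3):822–836, 2012.

[14] S. Gratton, P. Jiránek, and D. Titley-Peloquin. Simple backward error bounds for linear least-squares problems. *Linear Algebra Appl.*, 439(1):78–89, 2013.

[15] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

[16] E. Hallman. A variational equation and lower bound for the linear least-squares backward error. arXiv:2605.09211, 2026.

[17] E. Hallman and M. Gu. LSMB: Minimizing the backward error for least-squares problems. *SIAM J. Matrix Anal. Appl.*, 39(3):1295–1317, 2018.

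[18] W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.*, 17:317–358, 1974.

[19] P. Jiránek and D. Titley-Peloquin. Estimating the minimal backward error in LSQR. Technical Report TR-PA-09-77, CERFACS, 2009. Journal version: Estimating the backward error in LSQR, *SIAM J. Matrix Anal. Appl.*, 31(4):2055–2074, 2010.

[20] E. Kaltofen and V. Pan. Processor efficient parallel solution of linear systems over an abstract field. In *Proc. 3rd ACM Symposium on Parallel Algorithms and Architectures*, pages 180–191, 1991.

[21] R. Karlson and B. Waldén. Estimation of optimal backward perturbation bounds for the linear least squares problem. *BIT*, 37(4):862–869, 1997.

[22] C. C. Paige and M. A. Saunders. LSQR: An algorithm for sparse linear equations and sparse least squares. *ACM Trans. Math. Software*, 8(1):43–71, 1982.

[23] J. Papež and P. Tichý. Estimating the error in CG-like algorithms for least-squares and least-norm problems. arXiv:2305.02044, 2023.

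[24] J. L. Rigal and J. Gaches. On the compatibility of a given solution with the data of a linear system. *J. ACM*, 14(3):543–548, 1967.

[25] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

[26] J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 13:1364–1368, 1985.

[27] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. *ACM Trans. Algorithms*, 17(4), 2021.

[28] B. Waldén, R. Karlson, and J.-G. Sun. Optimal backward perturbation bounds for the linear least squares problem. *Numer. Linear Algebra Appl.*, 2(3):271–286, 1995.
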